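\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\neff}{n_{\mathrm{eff}}}
\newcommand{\Succ}{\mathsf{Succ}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\title{Limits of Sup-Norm Convergence by Adversarial Training with Preprocessing}
\author{Claude}
\date{Autonomous unpublished manuscript}

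\begin{document}

\begin{abstract}
Imaizumi obtained the optimal sup-norm rate for deep neural networks by adversarial training on preprocessed outputs, assuming that the preprocessing already has that rate. We determine how much the training step can add to a local preprocessing. If the preprocessing has range $b$ and the attack has radius $h\ge b$, then $n$ observations are worth only $n(b/h)^d$, up to logarithms. Our lower bound holds for every model class and penalty, for all the usual losses, for nonlinear preprocessing, and for Gaussian as well as heavy-tailed noise. Under Gaussian noise, we match it up to logarithms with deep ReLU networks, which gives the best rate for every radius, dimension and H\"older smoothness. The minimax rate is attainable only if the preprocessing pools as many observations as an optimal smoother, or the attack stays within the range of the preprocessing. For a fixed radius and a polynomially growing smoothing window, the bounds match up to constants, and training does not gain even a logarithmic factor. An example with uniform noise shows that our regularity assumption on the noise cannot be removed.
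\end{abstract}

\maketitle

\section{Introduction}

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent observations from the regression model
\begin{equation}\label{eq:model}
Y=f^*(X)+\xi,
\end{equation}
where $X\in[0,1]^d$ and the noise $\xi$ is independent of $X$. The error of an estimator $\hat f$ is measured by $\|\hat f-f^*\|_\infty$. Imaizumi \cite{Ima} controls this error for deep neural networks in two steps. The responses are first smoothed into a function $\hat Y$, called the \emph{preprocessing}. A network is then chosen to minimize
\begin{equation}\label{eq:risk}
R_n(f)=\frac1n\sum_{i=1}^n\ \sup_{x'\in\Delta(X_i)}\bigl(\hat Y(x')-f(x')\bigr)^2,
\qquad \Delta(x)=\{x'\in[0,1]^d:\|x'-x\|_p\le h\}.
\end{equation}
We call $\Delta(x)$ a \emph{window}. This paper finds the best accuracy that the second step can reach when the first step is local.

\subsection{Background and Question}

Least squares over deep networks has a well developed $L^2$ theory \cite{SH,KL}. Its sup-norm behavior is more delicate. Lower bounds for ReLU networks, and upper bounds under Lipschitz or smoothness constraints, are given in \cite{SHZ,DLLX,PengLS}.

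For a fixed radius $h$, Theorem 3 of \cite{Ima} bounds the squared sup-norm risk of the minimizer of \eqref{eq:risk} by a complexity term, an approximation term, and a term $\zeta_n^2\ge\E\|\hat Y-f^*\|_\infty^2$. Corollary 4 there derives the minimax rate of \cite{Stone}, up to logarithms, from the assumption that $\zeta_n$ has this rate. The guarantee for the network is thus never better than the guarantee for its input.

One may hope that this is an artifact of the analysis. Errors of $\hat Y$ at distant points are nearly independent, and a network with few parameters ought to average them. Indeed, the experiments of \cite{Ima} use three nearest neighbors, which do not give a consistent estimator. This leads to two questions.
\begin{center}
\emph{Can adversarial training improve on its preprocessing?}\\
\emph{What is the best rate for a given amount of smoothing and a given radius?}
\end{center}

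\subsection{Related Work on Adversarial Training}

Ordinary adversarial training uses $Y_i$ in place of $\hat Y(x')$ in \eqref{eq:risk}. It is biased \cite[Proposition 1]{Ima}. Peng \cite{PengAT} quantifies the bias for shallow networks and shrinking radii, and obtains the optimal sup-norm rate when $d=1$ and the smoothness is at most one. Peng and Yang \cite{PY} find minimax rates when the test inputs are attacked. These results do not give a lower bound for \eqref{eq:risk} beyond the minimax rate. Preprocessing removes the bias, and the obstruction that we find is a loss of information.

The closest antecedent of this obstruction is classical. Minimizing the largest residual over constants gives the midrange, which converges slowly for Gaussian data \cite{Gum}. The information in block extremes of independent observations has been computed in parametric models \cite{OM,BD}. In contrast, extremes are very informative when the noise has sharp endpoints \cite{MW,JMR,YN}. In our problem the windows overlap, the field $\hat Y$ is dependent and has an unspecified distribution, and the location of the extreme residual depends on a function from an arbitrary class.

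\subsection{This Study}

Suppose that $\hat Y(x)$ uses the observations within distance of order $b$ from $x$. Their number is of order $k=nb^d$. For $\beta$-H\"older functions and Gaussian noise, we show that the best sup-norm accuracy is
\begin{equation}\label{eq:rate}
\mathfrak r(n,k,h)=n^{-\frac{\beta}{2\beta+d}}\ \vee\ \min\Bigl\{k^{-1/2},\ (h^d/k)^{\frac{\beta}{2\beta+d}}\Bigr\}
\end{equation}
up to logarithmic factors. The last term is the usual rate with $n$ replaced by $k/h^d$. In other words, a window contains about $nh^d$ observations, but it is worth only $k$ of them. Our contributions are as follows.

\begin{itemize}
\item[(i)] We prove the lower bound simultaneously for all model classes, penalties and local equivariant preprocessings, and for a class of losses that includes the squared, quantile, Huber and Cauchy losses (Theorem \ref{thm:lower}).
\item[(ii)] We attain the rate with the risk \eqref{eq:risk} and a class of deep ReLU networks (Theorem \ref{thm:upper}). When $h$ shrinks polynomially, the preprocessing need not be consistent.
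\item[(iii)] For fixed $h$ and $k$ growing polynomially up to $n^{2\beta/(2\beta+d)}$, the best accuracy has the exact order $\sqrt{\log n/k}$. This is the error of the preprocessing itself, so the term $\zeta_n$ in \cite{Ima} is sharp (Corollary \ref{cor:rate}).
\item[(iv)] For fixed $h$, no structure of $f^*$ can compensate for too little smoothing (Corollary \ref{cor:structure}), and a bounded number of neighbors gives no polynomial rate (Corollary \ref{cor:nn}). Under uniform noise, however, a single neighbor gives a rate faster than $n^{-\beta/(2\beta+d)}$ for $\beta\le1$ (Proposition \ref{prop:uniform}).
\end{itemize}

The main technical step is a coupling. We generate samples from two different regression functions so that, with high probability, their training objectives are \emph{identical} on a ball containing both functions. This is why no property of the model class is needed.

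\subsection{Organization}

Section \ref{sec:setting} describes the model and Section \ref{sec:procedure} the procedures. Section \ref{sec:main} states the bounds and outlines their proofs. Section \ref{sec:app} contains applications, and Section \ref{sec:conclusion} discusses the scope of the results. All proofs are in the appendices.

\subsection{Notation}

We write $\|\cdot\|_\infty$ for the sup-norm of functions and vectors. The positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the parameters $d,\beta,B,\sigma$ introduced below. We write $a\asymp a'$ if $ca\le a'\le Ca$. Throughout, $p\in[1,\infty]$, $h\in(0,1]$ and $n\ge3$. Cubes and boxes are parallel to the axes.

\section{Problem Setting and Preliminaries}\label{sec:setting}

The design points $X_i$ are uniform on $[0,1]^d$. For $\beta,B>0$, let $\mH^\beta$ be the set of functions whose partial derivatives of order at most $\lceil\beta\rceil-1$ are bounded by $B$, and whose derivatives of order $\lceil\beta\rceil-1$ are H\"older continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant $B$. We write $\Pr_{f^*}$ for the law of the sample.

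\begin{assumption}[Regular noise]\label{as:noise}
The noise has a density $e^{-V}$ on $\R$, where $V$ is twice continuously differentiable and $|V''|\le\sigma^{-2}$.
\end{assumption}

The assumption holds for $N(0,\sigma^2)$. With a suitable $\sigma$, it also holds for the logistic, Student and Cauchy distributions.

Networks are fully connected with ReLU activations, as in \cite{Ima}. We use one fact about them \cite[Lemma A.2]{SH}, which goes back to \cite{Yar}. For every integer $j\ge1$, a network of width $6$ and depth $O(j)$ maps $[0,1]^2$ into $[0,1]$ and approximates $(x,y)\mapsto xy$ uniformly within $2^{-j}$.

\section{Adversarial Training with Local Preprocessing}\label{sec:procedure}

\subsection{Preprocessing}

Let $1/b$ be an integer, and put $k=nb^d$. Partition $[0,1]^d$ into the \emph{cells} $I_z=b(z+[0,1)^d)$, $z\in\{0,\dots,1/b-1\}^d$, closing the cells along the upper faces of the cube. Let $I_z^+$ be the union of the cells $I_w$ with $\|w-z\|_\infty\le1$. A cell is \emph{interior} if there are $3^d$ such cells. The local data form the multiset
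\[
\mD_z=\{(X_i-bz,\,Y_i):X_i\in I_z^+\}.
\]
We write $\mD+t$ for the result of adding $t$ to every response in $\mD$.

\begin{definition}\label{def:local}
A preprocessing $\hat Y$ is \emph{$b$-local} if its restriction to each $I_z$ is a bounded function determined by $\mD_z$, with measurable supremum and infimum, and there is a map $T$ such that
\begin{itemize}
\item[(a)] $\hat Y(x)=T(x-bz,\mD_z)$ for $x$ in any interior cell $I_z$;
\item[(b)] $T(u,\mD+t)=T(u,\mD)+t$ for all $t\in\R$ and all nonempty $\mD$.
\end{itemize}
\end{definition}

So the same rule is used in all interior cells, and it commutes with adding a constant. The rule may be nonlinear and discontinuous, and it may depend on $n$, $h$ and $\beta$. Kernel smoothers and local polynomials with support radius at most $b$ are covered, as are local medians and local M-estimators of location.

\begin{example}[Piecewise polynomials]\label{ex:poly}
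Let $\mP$ be the polynomials of degree at most $D=\lceil\beta\rceil$ in each variable. On each cell, let $\hat Y$ be the least squares fit from $\mP$ to the observations in that cell. If the fit is not unique, use the mean response of $\mD_z$, or zero if $\mD_z$ is empty.
\end{example}

\begin{example}[Nearest neighbors]\label{ex:nn}
Consider the average over the $K$ nearest neighbors. Choose $b$ with $k\asymp K\vee\log n$ such that either $b=1$ or $k/(K\vee\log n)$ exceeds a large constant. In the latter case, Chernoff's bound shows that every cube of the grid of mesh $b/(2d)$ contains $K$ design points, with probability at least $1-1/n$. On this event the rule agrees with the $b$-local rule that searches for neighbors in $\mD_z$ only.
\end{example}

\subsection{Training Objective}

For a bounded function $f$, define the extreme residuals
\[
\overline E_x(f)=\sup_{\Delta(x)}(\hat Y-f),\qquad \underline E_x(f)=\inf_{\Delta(x)}(\hat Y-f).
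\]

\begin{definition}
A \emph{$(b,h)$-procedure} consists of a $b$-local preprocessing, a class $\mF$ of bounded functions, which may depend on the design, and an objective
\[
Q(f)=\Gamma\Bigl(f,\ (X_i)_{i\le n},\ \bigl(\overline E_{X_i}(f),\underline E_{X_i}(f)\bigr)_{i\le n}\Bigr),\qquad f\in\mF,
\]
where $\Gamma$ is an arbitrary map into a totally ordered set.
\end{definition}

Let $\mathcal L$ be a continuous loss that is nonincreasing on $(-\infty,0]$ and nondecreasing on $[0,\infty)$. Then
\[
\sup_{\Delta(x)}\mathcal L(\hat Y-f)=\mathcal L(\overline E_x(f))\vee\mathcal L(\underline E_x(f)).
\]
Hence the definition covers \eqref{eq:risk} with any such loss, any architecture, and any penalty that depends on $f$ and the design.

Let $\Succ(f^*,\varepsilon)$ be the event that $Q$ has a minimizer over $\mF$ and every minimizer satisfies $\|\hat f-f^*\|_\infty\le\varepsilon$. If this event is not measurable, we use inner probability.

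\begin{remark}
The guarantee in \cite{Ima} also concerns every minimizer. Ties may instead be broken by any fixed order on $\mF$, because $\Gamma$ can take values in a lexicographic product. We exclude only tie-breaking that consults the responses again. Such an exclusion is necessary, since otherwise a constant objective would allow every estimator.
\end{remark}

\section{Main Result: Lower and Upper Bounds}\label{sec:main}

\subsection{Lower Bound}

Define
\[
H=h\vee b,\qquad \kappa=k\log(eH/b),\qquad \neff=\frac{\kappa}{H^d}=n\Bigl(\frac bH\Bigr)^d\log\frac{eH}{b},
\]
and
\begin{equation}\label{eq:eps}
\varepsilon_n=
\begin{cases}
\neff^{-\beta/(2\beta+d)}&\text{if }H^{2\beta}\kappa\le1,\\[2pt]
\kappa^{-1/2}\log\bigl(e\min\{H/b,\ H^{2\beta}\kappa\}\bigr)&\text{if }H^{2\beta}\kappa>1.
\end{cases}
\end{equation}

\begin{theorem}\label{thm:lower}
Suppose that Assumption \ref{as:noise} holds and $k\ge\log n$. There is a function $g\in\mH^\beta$ such that every $(b,h)$-procedure satisfies
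\[
\min_{f^*\in\{0,g\}}\Pr_{f^*}\bigl(\Succ(f^*,c\,\varepsilon_n)\bigr)\le\frac35 .
\]
\end{theorem}

The function $g$ does not depend on the procedure. In particular, the bound holds even for the class $\mF=\{0,g\}$, which has two elements and no approximation error.

\subsection{Upper Bound and Optimal Rate}

\begin{theorem}\label{thm:upper}
Let the noise be $N(0,\sigma^2)$ and let $\hat Y$ be as in Example \ref{ex:poly}. There is a constant $C_0\ge1$ such that the following holds for large $n$ and $C_0\log n\le k\le n^{2\beta/(2\beta+d)}$. In each case below there is a deterministic class of ReLU networks, of depth at most $C\log n$ and sup-norm at most $C$, over which minimization of \eqref{eq:risk} satisfies
\[
\inf_{f^*\in\mH^\beta}\Pr_{f^*}\bigl(\Succ(f^*,\varepsilon)\bigr)\ge1-3/n .
\]
\begin{itemize}
\item[(i)] If $H^{2\beta}k\le1$, then $\varepsilon=C(\log n)^{d+1+\beta/d}(H^d/k)^{\beta/(2\beta+d)}$, and the width is at most $C(k/H^d)^{d/(2\beta+d)}$.
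\item[(ii)] If $h\ge b$, then $\varepsilon=C\sqrt{\log n/k}$, and the width is at most $Cn/k$.
\end{itemize}
\end{theorem}

The upper restriction on $k$ is equivalent to $b^{2\beta}k\le1$, so one of the two cases always applies. The constant in (ii) does not depend on $h$, whereas the squared risk bound of \cite{Ima}, for the full network class, contains $h^{-2d}\zeta_n^2$.

Let $\varepsilon^*(n,b,h)$ be the infimum of the $\varepsilon$ for which some $(b,h)$-procedure satisfies $\Pr_{f^*}(\Succ(f^*,\varepsilon))\ge3/4$ for all $f^*\in\mH^\beta$.

\begin{corollary}\label{cor:rate}
Let the noise be $N(0,\sigma^2)$, let $k\ge C_0\log n$, and let $n$ be large.
\begin{itemize}
\item[(i)] For every $h\in(0,1]$, with $\mathfrak r$ as in \eqref{eq:rate},
\[
(\log n)^{-C}\,\mathfrak r(n,k,h)\le\varepsilon^*(n,b,h)\le(\log n)^{C}\,\mathfrak r(n,k,h).
\]
\item[(ii)] If $h$ and $\gamma>0$ are fixed and $n^\gamma\le k\le n^{2\beta/(2\beta+d)}$, then $\varepsilon^*(n,b,h)\asymp\sqrt{\log n/k}$, with constants that may also depend on $h$ and $\gamma$.
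\item[(iii)] If $k\le n^{2\beta/(2\beta+d)}$, the preprocessing of Example \ref{ex:poly} satisfies $\|\hat Y-f^*\|_\infty\asymp\sqrt{\log n/k}$ with probability tending to one, uniformly over $\mH^\beta$.
\end{itemize}
\end{corollary}

For $k\asymp n^\gamma$ and $h\asymp n^{-\alpha}$, with $0<\gamma\le1$ and $\alpha\ge0$, the optimal exponent of $1/n$ is therefore
\[
\min\Bigl\{\frac{\beta}{2\beta+d},\ \max\Bigl\{\frac\gamma2,\ \frac{\beta(\gamma+\alpha d)}{2\beta+d}\Bigr\}\Bigr\}.
\]
It equals the minimax exponent if and only if $\gamma\ge2\beta/(2\beta+d)$ or $\gamma+\alpha d\ge1$. Under the first condition, a $b$-local preprocessing can attain that exponent without training. The second condition says that $h=O(b)$.

Parts (ii) and (iii) show that training gains at most a constant factor when $h$ is fixed. On the other hand, take $k\asymp\log n$. The preprocessing is then inconsistent in sup-norm, but Theorem \ref{thm:upper}(i) gives a polynomial rate for every $\alpha>0$.

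\subsection{Proof Overview}

Fix a $b$-local preprocessing. Call two samples \emph{$r$-equivalent} if they have the same design and the same values $\overline E_x(f)$ and $\underline E_x(f)$ for all $x\in[0,1]^d$ and all $f$ with $\|f\|_\infty\le2r$.

\begin{proposition}[Coupling]\label{prop:coupling}
Suppose that Assumption \ref{as:noise} holds and $k\ge\log n$. Let $b\le t\le1$. Let $g$ be measurable, with $\|g\|_\infty\le r$, and vanish outside the cube of side $t/2$ centered at $x_0=(1/2,\dots,1/2)$. There is a coupling of $\Pr_0$ and $\Pr_g$ under which the samples are $r$-equivalent outside an event of probability at most
\begin{itemize}
\item[(a)] $Cr\sqrt{\neff\,t^d}$, if $0<r\le c\kappa^{-1/2}$;
\item[(b)] $C(t/h)^{d/2}$, if $h/t\ge(48d)^2$ and $0<r\le c\kappa^{-1/2}\log(h/t)$.
\end{itemize}
\end{proposition}

Theorem \ref{thm:lower} follows from this by Le Cam's two-point argument \cite[Chapter 2]{Tsy}.

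The idea is that a cell affects the extreme residuals only if $\hat Y$ comes within $4r$ of an extreme value of a window there. Equivariance turns this margin into a small change of the regression function. It follows that, in case (a), a cell matters with probability $O((b/h)^d)$. We hide the responses in the cells that do not matter and bound the information in the rest. To handle the dependence between cells, we change $0$ into $g$ in a bounded number of steps. Each step changes only well separated cells, and they are independent given the remaining data.

For Theorem \ref{thm:upper}(i), the difficulty is that a maximum of residuals is not smooth. We show that its expectation is nevertheless quadratic, up to logarithms, along piecewise polynomial directions. We then compare a minimizer with local modifications of itself. Local comparisons are used for least squares in \cite{SHZ,PengLS}. We iterate ours by the hole-filling device of elliptic regularity theory \cite{Wid}.

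\section{Applications}\label{sec:app}

\subsection{Structured Regression Functions}

A main reason to use deep networks is that they exploit structure in $f^*$ \cite{SH,KL}. The effective sample size limits this benefit even in a one-parameter model.

\begin{corollary}\label{cor:structure}
Suppose that Assumption \ref{as:noise} holds and $k\ge\log n$. Let $\varphi$ be any measurable function with $\|\varphi\|_\infty=1$ that vanishes outside $[1/4,3/4]^d$, and put $r=c\,\neff^{-1/2}$. Every $(b,h)$-procedure satisfies
\[
\min_{f^*\in\{0,r\varphi\}}\Pr_{f^*}\bigl(\Succ(f^*,r/3)\bigr)\le3/5.
\]
\end{corollary}

For fixed $h$, accuracy $\varepsilon$ over the multiples of $\varphi$ thus requires $k$ to be at least of order $\varepsilon^{-2}/\log n$, however large $n$ is.

\subsection{Nearest Neighbors and the Role of the Noise}

\begin{corollary}\label{cor:nn}
Suppose that Assumption \ref{as:noise} holds, $h$ is fixed, and $\hat Y$ is the $K$-nearest neighbor average. For large $n$ and any $\mF$ and $\Gamma$, some $f^*\in\mH^\beta$ satisfies $\Pr_{f^*}(\Succ(f^*,\varepsilon))\le2/3$, where
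\[
\varepsilon=c\,\frac{\log\log n}{\log n}\quad\text{if }K\le\log n,
\qquad
\varepsilon=c\sqrt{\frac{\log n}{K}}\quad\text{if }n^\gamma\le K\le n^{1-\gamma}.
\]
Here $\gamma>0$ is fixed, and $c$ may also depend on $h$ and $\gamma$.
\end{corollary}

The first case includes the choice $K=3$, $h=1/8$ in the experiments of \cite{Ima}. The conclusion changes completely when the noise has sharp endpoints.

\begin{proposition}\label{prop:uniform}
Let $\xi$ be uniform on $[-1,1]$, let $\beta\le1$, fix $h$, and let $\hat Y(x)$ be the response at the design point nearest to $x$. For large $n$, there is a class of ReLU networks over which minimization of \eqref{eq:risk} satisfies
\[
\inf_{f^*\in\mH^\beta}\Pr_{f^*}\Bigl(\Succ\bigl(f^*,\,Ch^{-d}(\log n/n)^{\beta/(\beta+d)}\bigr)\Bigr)\ge1-1/n .
\]
\end{proposition}

This exponent is familiar from regression with irregular errors \cite{MW,JMR}. Its role here is to show that Theorem \ref{thm:lower} is false if Assumption \ref{as:noise} is replaced by a moment condition.

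\section{Conclusion and Discussion}\label{sec:conclusion}

The inner maximum in \eqref{eq:risk} is what gives control of the sup-norm in \cite{Ima}. It also prevents the training step from averaging the errors of the preprocessing within a window. We have measured this cost and shown that no choice of model, loss or penalty in our framework removes it.

The results have three limitations. First, the lower bound requires locality. It does not directly cover smoothers whose weights decay without vanishing, such as the spline posterior mean in \cite[Example 2]{Ima}. Second, Theorem \ref{thm:upper} assumes Gaussian noise and uses networks whose hidden layers are fixed. It shows that the lower bound is attained, but not that the full class of networks of a given size attains it. Third, a logarithmic gap remains in Corollary \ref{cor:rate}(i).

\appendix

\section{Proof of the Lower Bound}

After dividing the responses and all functions by $\sigma$, we may assume that $\sigma=1$.

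\subsection{Change of Measure}

Put $L_a(y)=e^{V(y)-V(y-a)}$. Taylor's formula gives $|\log L_a(y)-aV'(y)|\le a^2/2$. Since $\E L_a(\xi)=1$, we obtain successively
\begin{equation}\label{eq:score}
\E e^{aV'(\xi)}\le e^{a^2/2},\qquad \E L_a(\xi)^q\le e^{q^2a^2}\qquad(a\in\R,\ q\ge1).
\end{equation}
Let $\Pi_\mu$ be the law of the data in $[-b,2b)^d$ when the design is a Poisson process of intensity $n$ and the regression function is $\mu$. The expected number of points is $k'=3^dk$.

\begin{lemma}\label{lem:shift}
Let $1<\nu\le n$ and $0<\theta\le1/2$. If $\|\mu-\mu'\|_\infty\le\theta\sqrt{\log\nu/(2k')}$, then every event $A$ satisfies $\Pi_\mu(A)\le\nu^\theta\,\Pi_{\mu'}(A)^{1-\theta}$.
\end{lemma}

\begin{proof}
Put $a=\|\mu-\mu'\|_\infty$. We have $a/\theta\le1$ because $k\ge\log n$. The likelihood ratio $L=d\Pi_\mu/d\Pi_{\mu'}$ is a product over the points. By \eqref{eq:score} and the Poisson generating function,
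\[
\int L^{1/\theta}\,d\Pi_{\mu'}\le\exp\bigl(k'(e^{a^2/\theta^2}-1)\bigr)\le\exp(2k'a^2/\theta^2)\le\nu.
\]
The claim follows from H\"older's inequality.
\end{proof}

We write $d_{\mathrm H}^2=\int(\sqrt{dP}-\sqrt{dP'})^2$. This quantity is subadditive over products, and $d_{\mathrm H}$ bounds the total variation distance. The function $\psi(q)=q\log(e/q)$ is increasing and concave on $[0,1]$, with $\psi(0)=0$ and $\psi(1)=1$.

\begin{lemma}\label{lem:censor}
For $\tau\in[0,1]$, let $\mathbf Y=(\tau g_i+\xi_i)_{i\le N}$, where $g_1,\dots,g_N$ are fixed. Let $A\subset\R^N$ be measurable, and put $q_\tau=\Pr_\tau(\mathbf Y\in A)$. Let $S=\mathbf Y$ if $\mathbf Y\in A$, and $S=*$ otherwise. The laws of $S$ at $\tau=0$ and $\tau=1$ satisfy
\[
d_{\mathrm H}^2\le Cv\int_0^1\psi(q_\tau)\,d\tau,\qquad v=\sum_ig_i^2 .
\]
\end{lemma}

\begin{proof}
Assume $v>0$. The score is $\Xi_\tau=\sum_ig_iV'(Y_i-\tau g_i)$. By \eqref{eq:score}, it has mean zero and variance at most $v$, and $\Pr_\tau(\Xi_\tau^2>u)\le2e^{-u/(2v)}$. Differentiate the square root of the density of $S$ in $\tau$ and apply the Cauchy--Schwarz inequality. This gives
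\[
d_{\mathrm H}^2\le\frac14\int_0^1\Bigl\{\E_\tau[\Xi_\tau^2\one_A]+\frac{(\E_\tau[\Xi_\tau\one_{A^c}])^2}{1-q_\tau}\Bigr\}\,d\tau,
\]
where the second term is absent if $A^c$ is a null set. The first term is at most
\[
\int_0^\infty\min\{q_\tau,2e^{-u/(2v)}\}\,du\le Cv\psi(q_\tau).
\]
Since $\E_\tau[\Xi_\tau\one_{A^c}]=-\E_\tau[\Xi_\tau\one_A]$, the numerator of the second term is at most $v\min\{q_\tau,1-q_\tau\}$. So the second term is at most $2vq_\tau$.
\end{proof}

Taking $A=\R^n$ and averaging over the design gives the usual bound
\begin{equation}\label{eq:full}
d_{\mathrm H}(\Pr_0,\Pr_g)\le Cr\sqrt{nt^d}
\end{equation}
for $g$ bounded by $r$ and supported in a cube of side $t/2$. If $h<192db$, then $\neff\ge cn$. In that case Proposition \ref{prop:coupling}(a) follows from \eqref{eq:full} by maximal coupling, and part (b) is vacuous. Until that proposition is proved, we therefore assume $h\ge192db$.

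\subsection{Hiding Responses}\label{sec:hide}

Put $s=\lfloor h/(8db)\rfloor\ge24$ and $\nu=\lfloor s/3\rfloor^d$. Then
\begin{equation}\label{eq:nu}
\nu\ge8,\qquad \Bigl(\frac{h}{48db}\Bigr)^d\le\nu\le\Bigl(\frac hb\Bigr)^d\le n,\qquad k\log\nu\le d\kappa.
\end{equation}
The \emph{block} with index $y$ is the union of the cells $I_z$ with $\lfloor z_j/s\rfloor=y_j$ for all $j$. We write $y(z)$ for the index of the block containing $I_z$. A block is \emph{full} if it has $s^d$ cells. In every full block, choose $\nu$ cells whose neighborhoods $I_w^+$ are disjoint and lie in the block, each consisting of $3^d$ cells. We call these cells \emph{sites}.

Put $J=32d+2$. The \emph{guards} of a cell $I_z$ are the full blocks whose indices satisfy $2\le\|y-y(z)\|_\infty\le J$. They have the following property:
\begin{equation}\label{eq:guard}
\text{every window that meets $I_z^+$ contains a guard of $I_z$.}
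\end{equation}
Indeed, a window contains a cube of side $h/d\ge8sb$, and hence seven consecutive full blocks. One of them is at index distance at least $2$ from $y(z)$. The window has $\ell_\infty$-diameter at most $2h\le32dsb$ and meets a block at index distance at most $1$ from $y(z)$. So every block inside it is at index distance at most $J$.

Give $I_z$ the color $(z\bmod3,\ y(z)\bmod(J+1))$. The number of colors depends only on $d$. We change the regression function from $0$ to $g$ on one color at a time.

Fix one such step. Call a cell \emph{active} if it has the current color and meets the cube supporting $g$. By \eqref{eq:nu}, the number of active cells is at most
\begin{equation}\label{eq:active}
(3t/b)^d\le C\nu(t/h)^d .
\end{equation}
Active cells and their neighbors are interior, because $b\le1/192$. By the choice of colors, no guard of an active cell contains an active cell.

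Let $\mu_\tau$, $0\le\tau\le1$, interpolate linearly between the regression functions before and after the step. Then $\|\mu_\tau\|_\infty\le r$, and $\mu_\tau=\tau g$ on the active cells. Let $\mathcal R$ consist of the design and the responses outside the active cells. Its law does not depend on $\tau$. For an active cell $I_z$, define
\[
\overline u_z=\min_{\text{guards}}\ \max_{\text{sites }I_w}\ \sup_{I_w}\hat Y,\qquad
\underline u_z=\max_{\text{guards}}\ \min_{\text{sites }I_w}\ \inf_{I_w}\hat Y,
\]
where the sites range over the guard in question. Both quantities are functions of $\mathcal R$. Call the active cell \emph{hidden} if
\[
\underline u_z+4r<\inf_{I_z^+}\hat Y\quad\text{and}\quad\sup_{I_z^+}\hat Y<\overline u_z-4r,
\]
and \emph{exposed} otherwise. Let $\mathbf Y_z$ be its vector of responses. Put $S_z=\mathbf Y_z$ if the cell is exposed and $S_z=*$ if it is hidden, and let $S=(\mathcal R,(S_z)_z)$.

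The restriction of $\hat Y$ to $I_z^+$ depends only on cells at index distance at most $2$ from $z$. Among these, only $I_z$ is active. So exposure is determined by $(\mathcal R,\mathbf Y_z)$, and the $S_z$ are independent given $\mathcal R$.

\begin{lemma}\label{lem:equiv}
Two samples with the same value of $S$ are $r$-equivalent.
\end{lemma}

\begin{proof}
Let $O$ be the union of the sets $I_z^+$ over the hidden cells. The statistic $S$ determines $O$ and the restriction of $\hat Y$ to its complement. Let $\|f\|_\infty\le2r$, and let $x'\in\Delta(x)\cap I_z^+$ with $I_z$ hidden. By \eqref{eq:guard}, the window contains a guard of $I_z$. That guard has a site $I_w$ with $\sup_{I_w}\hat Y\ge\overline u_z$. The site is disjoint from $O$, since $I_w^+$ contains no active cell. Moreover,
\[
\hat Y(x')-f(x')<\overline u_z-2r\le\sup_{I_w}(\hat Y-f).
\]
Hence $\overline E_x(f)=\sup_{\Delta(x)\setminus O}(\hat Y-f)$, which is determined by $S$. The argument for the infimum is the same.
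\end{proof}

\subsection{Probability of Exposure}

\begin{lemma}\label{lem:exposed}
Let $0<\theta\le1/2$ and $0<6r\le\theta\sqrt{\log\nu/(2k')}$. Under any regression function $\mu$ with $\|\mu\|_\infty\le r$, an active cell is exposed with probability at most $C\nu^{-1+4\theta}$.
\end{lemma}

\begin{proof}
Fix a cell $I_w\subset I_z^+$ and a guard of $I_z$, with sites $I_{w_1},\dots,I_{w_\nu}$. There are boundedly many such choices. It suffices to bound the probability of
\[
A=\Bigl\{\sup_{I_w}\hat Y\ge\max_{j\le\nu}\sup_{I_{w_j}}\hat Y-4r\Bigr\}.
\]
The corresponding event for infima is treated in the same way, with the signs reversed.

\emph{Step 1: Poisson design.} The event $A$ depends only on the data in $I_w^+$ and in the guard. These two sets are disjoint, and their union $\Omega$ has volume at most $2(sb)^d\le1/4$. Our design is a Poisson process of intensity $n$ conditioned to have $n$ points. The ratio of the probability of $A$ to its probability under the Poisson process is thus at most
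\[
\frac{\max_j\Pr\bigl(\mathrm{Poi}(n(1-|\Omega|))=j\bigr)}{\Pr(\mathrm{Poi}(n)=n)}\le C,
\]
by Stirling's formula. So we may work with the Poisson design. The data sets $\mD_w,\mD_{w_1},\dots,\mD_{w_\nu}$ are then independent. One of them is empty with probability at most $(\nu+1)e^{-k'}\le2/\nu$.

\emph{Step 2: Comparison of tails.} Put $M(\mD)=\sup_{u\in[0,b)^d}T(u,\mD)$ for nonempty $\mD$, and $M(\emptyset)=-\infty$. Define
\[
G(u)=\Pi_0(M>u),\qquad U=\max_{j\le\nu}M(\mD_{w_j}).
\]
If none of the data sets is empty, then $A$ implies $M(\mD_w)+5r>U$. By equivariance, $M(\mD_w)+5r=M(\mD_w+5r)$. The regression function of $\mD_w+5r$ is bounded by $6r$. Lemma \ref{lem:shift} therefore gives
\begin{equation}\label{eq:tail}
\Pr\bigl(M(\mD_w)+5r>U\bigm|U\bigr)\le\nu^\theta G(U)^{1-\theta}.
\end{equation}

Whatever the distribution of $M$, we have $\Pi_0(G(M)\le q)\ge q$ for $q\in(0,1)$. Lemma \ref{lem:shift}, applied in the other direction, gives
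\[
\Pr\bigl(G(M(\mD_{w_j}))\le q\bigr)\ge(q\nu^{-\theta})^{1/(1-\theta)}.
\]
Since $G(U)=\min_jG(M(\mD_{w_j}))$, independence yields
\[
\E G(U)\le\int_0^\infty\exp\bigl(-\nu(q\nu^{-\theta})^{1/(1-\theta)}\bigr)\,dq
=\nu^{-1+2\theta}\int_0^\infty x^{1-\theta}e^{-x}\,dx\le\nu^{-1+2\theta}.
\]
By Jensen's inequality, the expectation of \eqref{eq:tail} is at most $\nu^{\theta+(-1+2\theta)(1-\theta)}\le\nu^{-1+4\theta}$.
\end{proof}

\subsection{Completion of the Proofs}

\begin{proof}[Proof of Proposition \ref{prop:coupling}]
It suffices to bound, in each step, the total variation distance between the laws of $S$ at $\tau=0$ and $\tau=1$. Indeed, we may couple these laws maximally and draw the two samples from their conditional laws given $S$. We then join the couplings of successive steps. The number of steps is bounded and $r$-equivalence is transitive, so Lemma \ref{lem:equiv} gives the result.

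(a) Take $\theta=1/\log\nu\le1/2$. By \eqref{eq:nu}, Lemma \ref{lem:exposed} applies when $r\le c\kappa^{-1/2}$. Let $q_{z,\tau}$ be the probability under $\mu_\tau$ that $I_z$ is exposed, given $\mathcal R$. Then $\E q_{z,\tau}\le C/\nu$. Let $N_z$ be the number of design points in $I_z$. Conditional independence and Lemma \ref{lem:censor} show that the two laws of $S$ satisfy
\[
d_{\mathrm H}^2\le Cr^2\sum_{z\text{ active}}\int_0^1\E\bigl[N_z\psi(q_{z,\tau})\bigr]\,d\tau.
\]
The variable $N_z$ is binomial with mean $k$, so
\[
\E[N_z\one\{N_z>8k\}]\le\E[N_ze^{N_z-8k}]\le ek\,e^{-6k}\le ek/\nu.
\]
By the concavity of $\psi$,
\[
\E[N_z\psi(q_{z,\tau})]\le8k\,\psi(\E q_{z,\tau})+ek/\nu\le Ck\log\nu/\nu.
\]
With \eqref{eq:nu} and \eqref{eq:active}, this gives $d_{\mathrm H}^2\le Cr^2(t/h)^d\kappa=Cr^2t^d\neff$.

(b) Put $\rho=h/t$ and $\theta=d\log\rho/(8\log\nu)$. Since $h/b\ge\rho\ge(48d)^2$, \eqref{eq:nu} gives $\nu\ge\rho^{d/2}$. Hence $\theta\le1/4$, and Lemma \ref{lem:exposed} applies when $r\le c\kappa^{-1/2}\log\rho$. By \eqref{eq:active}, at either end of the step some active cell is exposed with probability at most
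\[
C\rho^{-d}\nu^{4\theta}=C\rho^{-d/2}.
\]
Couple the two samples so that they share $\mathcal R$. If neither has an exposed cell, then they have the same value of $S$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Suppose that $\|g\|_\infty=r$, and that a coupling of $\Pr_0$ and $\Pr_g$ gives $r$-equivalent samples with probability at least $4/5$. For such samples, the two objectives $Q$ and $Q'$ agree on $\{f\in\mF:\|f\|_\infty\le2r\}$.

Assume that $\Succ(0,r/3)$ holds for the first sample and $\Succ(g,r/3)$ for the second. Choose minimizers $f$ of $Q$ and $f'$ of $Q'$. Both have norm at most $2r$, so $Q(f')=Q'(f')\le Q'(f)=Q(f)$. Thus $f'$ minimizes $Q$, which is impossible because $\|f'\|_\infty\ge2r/3$. Consequently,
\begin{equation}\label{eq:twopoint}
\Pr_0(\Succ(0,r/3))+\Pr_g(\Succ(g,r/3))\le6/5 .
\end{equation}

It remains to choose $g$. Fix a smooth function $\varphi$ supported in $[-1/4,1/4]^d$ with $\|\varphi\|_\infty=1$, and put $g=r\varphi((\cdot-x_0)/t)$. This function belongs to $\mH^\beta$ if $t\le1$ and $r\le ct^\beta$. Let $c_0>0$ be a sufficiently small constant.

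Suppose first that $H^{2\beta}\kappa\le1$. Take $t=\neff^{-1/(2\beta+d)}\in[H,1]$ and $r=c_0t^\beta$. Then $r\sqrt{\neff t^d}=c_0$ and $r\le c_0\kappa^{-1/2}$. Proposition \ref{prop:coupling}(a) provides the coupling.

Suppose next that $H^{2\beta}\kappa>1$, and put
\[
\rho=\min\bigl\{H/b,\ (H^{2\beta}\kappa)^{1/(2\beta+2)}\bigr\}.
\]
Then $\varepsilon_n\asymp\kappa^{-1/2}\log(e\rho)$. Let $\rho_0$ be a large constant. If $\rho\le\rho_0$, take $t=H$ and $r=c_0\kappa^{-1/2}\le c_0t^\beta$, and use part (a) again. If $\rho>\rho_0$, then $H=h$. Take $t=h/\rho\ge b$ and $r=c_0\kappa^{-1/2}\log\rho$. Since $\kappa^{-1/2}\le h^\beta\rho^{-\beta-1}$, we have $r\le c_0t^\beta$. Part (b) provides the coupling.

In every case $r\ge c\varepsilon_n$, so \eqref{eq:twopoint} proves the theorem.
\end{proof}

\section{Proof of the Upper Bound}

In this appendix the noise is Gaussian, $\Lambda=\log n$, and $\zeta=\sqrt{\Lambda/k}\le1$.

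\subsection{The Design and the Preprocessing}

By the equivalence of norms on $\mP$, the gradient of $P\in\mP$ on a box $A$ with sides in $[\ell,2\ell]$ is at most $C\ell^{-1}\sup_A|P|$. Hence there is a constant $\gamma_0\in(0,1/d)$ such that
\begin{equation}\label{eq:poly}
|P|\ge\tfrac12\sup_A|P|\quad\text{on some cube of side $\gamma_0\ell$ in $A$.}
\end{equation}

Consider the grid of mesh $b/\lceil4/\gamma_0\rceil$. If $C_0$ is large, Chernoff's bound shows that, with probability at least $1-1/n$, each of its cubes contains between half and twice its expected number of design points. We condition on such a design. Every box $A\subset[0,1]^d$ with sides at least $\gamma_0b$ then contains between $cn|A|$ and $Cn|A|$ design points. With \eqref{eq:poly}, this gives
\begin{equation}\label{eq:gram}
ck\sup_{I_z}P^2\le\sum_{X_i\in I_z}P(X_i)^2\le2k\sup_{I_z}P^2\qquad(P\in\mP).
\end{equation}

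Write $\hat Y=\bar f+Z$, where $\bar f$ is the fit to the values $f^*(X_i)$ and $Z$ is the fit to the noise. By \eqref{eq:gram}, the fitting operator on each cell is bounded in sup-norm. It reproduces $\mP$, so Taylor's formula gives $\|\bar f-f^*\|_\infty\le Cb^\beta\le Ck^{-1/2}$.

Let $(e_{zj})_j$ be a basis of $\mP$ that is orthonormal for $\sum_{X_i\in I_z}P(X_i)P'(X_i)$. On $I_z$ we have $Z=\sigma\sum_j\eta_{zj}e_{zj}$, where all the $\eta_{zj}$ are independent standard normal variables. There are at most $n$ cells, so \eqref{eq:gram} gives
\begin{equation}\label{eq:Z}
\|Z\|_\infty\asymp k^{-1/2}\max_{z,j}|\eta_{zj}|,\qquad \Pr(\|Z\|_\infty>u)\le Cne^{-cku^2}.
\end{equation}
In particular, $\|Z\|_\infty$ has sub-Gaussian norm at most $C\zeta$. The event $\mathcal E=\{\|Z\|_\infty\le C\zeta\}$ has probability at least $1-1/n$ when $C$ is large.

\begin{lemma}\label{lem:quadratic}
Let $\Delta$ be a window, and let $v$ agree with an element of $\mP$ on each cell. Suppose that $|v|\le\bar v$ on the cells that meet $\Delta$. Then
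\[
\inf_\Delta v^2\ \le\ \E\sup_\Delta(Z+v)^2-\E\sup_\Delta Z^2\ \le\ C\Lambda^2\bar v^2+Cn^{-2}.
\]
\end{lemma}

\begin{proof}
The lower bound follows from the symmetry of $Z$ and the inequality
\[
\tfrac12\sup_\Delta(Z+v)^2+\tfrac12\sup_\Delta(-Z+v)^2\ge\sup_\Delta(Z^2+v^2).
\]
If $\bar v\ge k^{-1/2}$, the upper bound follows from $2\bar v\,\E\|Z\|_\infty+\bar v^2\le C\sqrt\Lambda\,\bar v^2$. So assume $\bar v<k^{-1/2}$.

Fix $u>0$. For $\tau\in[-1,1]$ and each cell meeting $\Delta$, put
\[
q_z(\tau)=\Pr\Bigl(\sup_{\Delta\cap I_z}|Z+\tau v|>u\Bigr),\qquad F_u(\tau)=\prod_z(1-q_z(\tau)).
\]
Thus $F_u(\tau)=\Pr(\sup_\Delta|Z+\tau v|\le u)$. On $I_z$, adding $\tau v$ shifts the Gaussian vector $\eta_z$ by $\tau m_z$, where $\|m_z\|_2^2\le Ck\bar v^2$ by \eqref{eq:gram}. Differentiating the Gaussian density gives
\[
q_z'=\E[\langle m_z,\eta_z\rangle\one_A],\qquad q_z''=\E\bigl[(\langle m_z,\eta_z\rangle^2-\|m_z\|_2^2)\one_A\bigr],
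\]
where $A$ is the event defining $q_z(\tau)$. We split these expectations according to whether $|\langle m_z,\eta_z\rangle|\le4\sqrt\Lambda\|m_z\|_2$. This yields
\[
|q_z'|\le C\sqrt{k\Lambda}\,\bar v\,(q_z+n^{-2}),\qquad |q_z''|\le Ck\Lambda\bar v^2(q_z+n^{-2}).
\]
Since there are at most $n$ cells, it follows that
\[
|F_u''|\le Ck\Lambda\bar v^2\Bigl(1+\sum_zq_z\prod_{w\ne z}(1-q_w)+\sum_{z\ne z'}q_zq_{z'}\prod_{w\ne z,z'}(1-q_w)\Bigr).
\]
The first sum is the probability that exactly one cell exceeds $u$. The second is twice the probability that exactly two cells do. Hence $|F_u''|\le Ck\Lambda\bar v^2$. The function $F_u$ is even, so $|F_u(0)-F_u(1)|\le Ck\Lambda\bar v^2$.

The difference of expectations in the lemma equals $\int_0^\infty2u(F_u(0)-F_u(1))\,du$. For a large constant $C'$, the range $u\le C'\zeta$ contributes at most $C\Lambda^2\bar v^2$. For $u>C'\zeta$ we have $F_u(0)-F_u(1)\le\Pr(\|Z\|_\infty>u/2)$. By \eqref{eq:Z}, this range contributes at most $Cn^{-2}$.
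\end{proof}

\subsection{The Network Class}\label{sec:net}

Let $\ell\le1$ be a multiple of $b$. Divide $[0,1]$ into intervals of length $\ell$, merging any remainder into the last interval. The products of these intervals form the \emph{$\ell$-mesh}. Its boxes are unions of cells and have sides in $[\ell,2\ell)$. Put $D+1$ equally spaced points in each interval, including its endpoints. Their products are the \emph{nodes} $x_j$.

Let $(\lambda_j)$ be the Lagrange basis of the continuous functions that belong to $\mP$ on each box. Put $f_a=\sum_ja_j\lambda_j$ and $a_j^*=f^*(x_j)$. On a closed box, $f_a$ depends only on the values at the nodes in that box, and is bounded by $C$ times their largest modulus. Taylor's formula then gives $\|f_{a^*}-f^*\|_\infty\le C\ell^\beta$.

Each $\lambda_j$ is a product of $d$ univariate functions. Each of these is a linear combination of boundedly many functions $1$ and $(x-u)_+^i$, with $u\in[0,1]$ and $1\le i\le D$. The coefficients are at most $C\ell^{-D}\le Cn^D$ in modulus. Expand the product and use the multiplication network of Section \ref{sec:setting}. This gives a network $\tilde\lambda_j$ of bounded width and depth $O(\log n)$ with $\|\tilde\lambda_j-\lambda_j\|_\infty\le n^{-10}$. Define
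\[
\mN_\ell=\Bigl\{\tilde f_a=\sum_ja_j\tilde\lambda_j:\ \|a\|_\infty\le B\Bigr\}.
\]
These networks have width at most $C\ell^{-d}$ and sup-norm at most $C$, and $\|\tilde f_a-f_a\|_\infty\le Cn^{-9}$. By compactness, $R_n$ has a minimizer over $\mN_\ell$. When $\|\hat Y\|_\infty\le C$, as on $\mathcal E$, every minimizer $\tilde f_{\hat a}$ satisfies
\begin{equation}\label{eq:nearmin}
R_n(f_{\hat a})\le R_n(f_a)+Cn^{-9}\qquad(\|a\|_\infty\le B).
\end{equation}

\subsection{From Local Bounds to the Sup-Norm}

Let $\omega\in[h,1]$ be a multiple of $b$, and assume that either $\ell=\omega$ or $\ell=b$. For a box $A$ of the $\omega$-mesh, let $t_A(a)$ be the maximum of $|a_j-a_j^*|$ over the nodes of the $\ell$-mesh in the closure of $A$. Let $t_A^+(a)$ be the maximum of $t_{A'}(a)$ over the boxes $A'$ at $\ell_\infty$ index distance at most $1$ from $A$. Define
\[
G_A(a)=\frac1{n\omega^d}\sum_{X_i\in A}\Bigl\{\sup_{\Delta(X_i)}(\hat Y-f_a)^2-\sup_{\Delta(X_i)}Z^2\Bigr\}.
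\]
Since $h\le\omega$, this depends only on the coordinates of $a$ that enter $t_A^+$. Also, $\sum_AG_A(a)-\omega^{-d}R_n(f_a)$ does not depend on $a$.

\begin{lemma}\label{lem:hole}
Let $0<c_1\le1\le K$ and $\delta>0$. Suppose that, for all $A$ and all $\|a\|_\infty\le B$,
\begin{equation}\label{eq:twosided}
c_1t_A(a)^2-\frac{c_1}{2\cdot3^d}\,t_A^+(a)^2-\delta^2\le G_A(a)\le Kt_A^+(a)^2+\delta^2 .
\end{equation}
If $\hat a$ minimizes $\sum_AG_A$ over $\|a\|_\infty\le B$ up to an error $\delta^2$, then $\|\hat a-a^*\|_\infty\le CK^{d/2}\delta$. Here $C$ depends only on $c_1$ and $d$.
\end{lemma}

\begin{proof}
Fix a box $A_0$. Let $\mathcal A_j$ be the set of boxes at index distance at most $j$ from it, and put $\Sigma_j=\sum_{A\in\mathcal A_j}t_A(\hat a)^2$. Obtain $a'$ from $\hat a$ by substituting the values of $a^*$ at all nodes in the closed boxes of $\mathcal A_j$. Then $G_A(a')=G_A(\hat a)$ outside $\mathcal A_{j+2}$. Moreover, $t_A(a')=0$ on $\mathcal A_j$, and $t_A(a')\le t_A(\hat a)$ everywhere. Summing \eqref{eq:twosided} over $\mathcal A_{j+2}$ and comparing $\hat a$ with $a'$ gives
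\[
c_1\Sigma_{j+2}-\frac{c_1}2\Sigma_{j+3}\le3^dK(\Sigma_{j+3}-\Sigma_j)+3(2j+5)^d\delta^2 .
\]
Since $\Sigma_{j+2}\ge\Sigma_j$, we obtain $\Sigma_j\le K'(\Sigma_{j+3}-\Sigma_j)+C(j+1)^d\delta^2$ with $K'=CK$. With $q=K'/(K'+1)$, this reads
\[
\Sigma_j\le q\Sigma_{j+3}+C(1-q)(j+1)^d\delta^2.
\]
The sequence $(\Sigma_j)$ is bounded because the mesh is finite. Iteration therefore yields
\[
t_{A_0}(\hat a)^2=\Sigma_0\le C\delta^2(1-q)\sum_{i\ge0}q^i(3i+1)^d\le CK^d\delta^2.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

In both cases we verify \eqref{eq:twosided} with some $\delta^2\ge1/n$. The condition on $\hat a$ in Lemma \ref{lem:hole} then follows from \eqref{eq:nearmin}, because $\omega^{-d}\le n$.

\begin{proof}[Proof of (ii)]
Take $\ell=b$ and $\omega=b\lceil h/b\rceil\le2h$. On $\mathcal E$ we have $\|\hat Y-f_{a^*}\|_\infty\le C\zeta$, so $G_A(a)\le Ct_A^+(a)^2+C\zeta^2$.

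Choose a node $x_j$ that attains $t_A(a)$. At least $cn\omega^d$ design points of $A$ lie within $\ell_\infty$-distance $h/d$ of it. Their windows contain $x_j$, and
\[
(\hat Y-f_a)^2(x_j)\ge t_A(a)^2/2-C\zeta^2.
\]
Thus $G_A(a)\ge ct_A(a)^2-C\zeta^2$. Lemma \ref{lem:hole} applies with $K=C$ and $\delta=C\zeta$, and gives $\|\tilde f_{\hat a}-f^*\|_\infty\le C\zeta$.
\end{proof}

\begin{proof}[Proof of (i)]
Put $\ell_0=(H^d/k)^{1/(2\beta+d)}$. Then $\ell_0\ge H$ and $\ell_0^{2\beta}\ge1/n$. Let $K_0$ be a large constant. If $K_0\Lambda^{1/d}\ell_0>1$, the claimed bound is at least a constant, and it holds for the bounded class $\mN_1$. Otherwise take
\[
\omega=\ell=b\lceil K_0\Lambda^{1/d}\ell_0/b\rceil\le1.
\]
The constants in Steps 1 and 2 do not depend on $K_0$.

\emph{Step 1: The mean.} We have $\hat Y-f_a=Z+v_a$, where $v_a=\bar f-f_a$ belongs to $\mP$ on each cell. On the cells that meet a window centered in $A$,
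\[
|v_a|\le\bar v:=C\bigl(t_A^+(a)+\ell^\beta\bigr).
\]
By \eqref{eq:poly}, $|f_a-f_{a^*}|\ge t_A(a)/2$ on a cube of side $\gamma_0\ell$ in $A$. For large $K_0$ we have $H\le\gamma_0\ell/4$, so this cube contains the windows of at least $cn\ell^d$ design points. On these windows, $v_a^2\ge t_A(a)^2/8-C\ell^{2\beta}$. Lemma \ref{lem:quadratic} now gives, for some $c_1\in(0,1]$,
\begin{equation}\label{eq:mean}
c_1t_A(a)^2-C\ell^{2\beta}\le\E G_A(a)\le C\Lambda^2\bigl(t_A^+(a)^2+\ell^{2\beta}\bigr).
\end{equation}

\emph{Step 2: The fluctuation.} Put $H'=b\lceil H/b\rceil$. Divide $A$ into a grid of at most $C(\ell/H)^d$ smaller boxes, which are unions of cells and have sides in $[H',2H')$. The contribution of one small box to $G_A(a)$ is bounded in modulus by $C(H/\ell)^d(\|Z\|_\infty\bar v+\bar v^2)$. Its sub-Gaussian norm is therefore at most $C(H/\ell)^d(\zeta\bar v+\bar v^2)$. It depends only on the noise in cells lying within distance $2H'$ of the small box. So the contributions of small boxes whose indices are congruent modulo $6$ are independent.

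We use Hoeffding's inequality in the following form \cite[Theorem 2.6.2]{Ver}. A sum of independent centered variables with sub-Gaussian norms $s_i$ exceeds $u$ in modulus with probability at most $2\exp(-cu^2/\sum_is_i^2)$. Apply it to each of the $6^d$ classes. For fixed $a$ and any fixed $M$, with probability at least $1-n^{-M}$,
\begin{equation}\label{eq:fluct}
|G_A(a)-\E G_A(a)|\le C_M\sqrt{\Lambda(H/\ell)^d}\,(\zeta\bar v+\bar v^2).
\end{equation}

Each $G_A$ depends on boundedly many coordinates of $a$. An $n^{-2}$-net for these coordinates has $n^{O(1)}$ points, and there are at most $n$ boxes. On $\mathcal E$, both sides of \eqref{eq:fluct} are $C$-Lipschitz in $a$. Hence, on $\mathcal E$ and outside a further event of probability $1/n$, inequality \eqref{eq:fluct} holds for all $A$ and $a$ with an added term $Cn^{-2}$.

The choice of $\ell$ gives
\[
\sqrt{\Lambda(H/\ell)^d}\le K_0^{-d/2},\qquad \sqrt{\Lambda(H/\ell)^d}\,\zeta\le K_0^{-d/2}\sqrt\Lambda\,\ell_0^\beta .
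\]
It follows that, for all $A$ and $a$,
\[
|G_A(a)-\E G_A(a)|\le CK_0^{-d/2}t_A^+(a)^2+C\Lambda\ell^{2\beta}.
\]

\emph{Step 3: Conclusion.} Choose $K_0$ so that $CK_0^{-d/2}\le c_1/(2\cdot3^d)$. Together with \eqref{eq:mean}, the last bound gives \eqref{eq:twosided} with $K=C\Lambda^2$ and $\delta=C\Lambda\ell^\beta$. By Lemma \ref{lem:hole},
\[
\|\tilde f_{\hat a}-f^*\|_\infty\le C\Lambda^{d+1}\ell^\beta\le C\Lambda^{d+1+\beta/d}\ell_0^\beta .
\]
The three exceptional events have total probability at most $3/n$.
\end{proof}

\section{Proofs for the Corollaries and Applications}

\begin{proof}[Proof of Corollary \ref{cor:rate}]
(i) Use \eqref{eq:full} and \eqref{eq:twopoint} with $t=n^{-1/(2\beta+d)}$ and $r=ct^\beta$. This gives $\varepsilon^*\ge cn^{-\beta/(2\beta+d)}$. The rest of the lower bound follows from Theorem \ref{thm:lower}, because $H\ge h$ and $\kappa\le Ck\log n$.

For $k\le n^{2\beta/(2\beta+d)}$, the upper bound is Theorem \ref{thm:upper}. Here we use that $H^{2\beta}k\le1$ is equivalent to $(H^d/k)^{\beta/(2\beta+d)}\le k^{-1/2}$, and that $H^d/k=(h^d/k)\vee(1/n)$. For larger $k$, choose an integer $j$ such that $k/j^d$ lies between $2^{-d}n^{2\beta/(2\beta+d)}$ and $n^{2\beta/(2\beta+d)}$. Fit polynomials on the grid of mesh $b/j$, using the mean of the original $\mD_z$ when a fit is not unique. This rule is $b$-local. Theorem \ref{thm:upper} gives it the rate $n^{-\beta/(2\beta+d)}$, up to logarithms, for every $h$.

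(ii) Here $\kappa\asymp k\log n$, and both $H/b$ and $H^{2\beta}\kappa$ grow polynomially. So $\varepsilon_n\asymp\sqrt{\log n/k}$, which matches Theorem \ref{thm:upper}(ii).

(iii) There are $n/k\ge n^{d/(2\beta+d)}$ cells. Hence $\max_{z,j}|\eta_{zj}|\asymp\sqrt{\log n}$ with probability tending to one. Now use \eqref{eq:Z} and $\|\bar f-f^*\|_\infty\le Ck^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Corollaries \ref{cor:structure} and \ref{cor:nn}]
For the first corollary, note that $\neff\ge\kappa$. Apply Proposition \ref{prop:coupling}(a) with $t=1$, and then \eqref{eq:twopoint}.

For the second, apply Theorem \ref{thm:lower} to the local rule in Example \ref{ex:nn}. This changes the probability by at most $1/n$. If $K\le\log n$, then $\kappa\asymp\log^2n$ and $\varepsilon_n\asymp\log\log n/\log n$. In the other case, $\kappa\asymp K\log n$ and $\varepsilon_n\asymp\sqrt{\log n/K}$.
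\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:uniform}]
Choose $\ell\asymp(\log n/n)^{1/(\beta+d)}$ with $1/\ell$ an integer, and put $\delta=\ell^\beta$. We use the class $\mN_\ell$ of Section \ref{sec:net}, constructed with $b=\ell$. Since $n\ell^d\delta\asymp\log n$, union bounds over fine grids give an event of probability at least $1-1/n$ with two properties:
\begin{itemize}
\item every cube of side $\gamma_0\ell$ in $[0,1]^d$ contains an observation with $\xi_i\ge1-C\delta$ and one with $\xi_i\le-1+C\delta$;
\item every cube of side $h/d$ in $[0,1]^d$ contains at least $cnh^d$ design points.
\end{itemize}
On this event the nearest neighbor distance is at most $C\ell$ everywhere. Hence $R_n(f_{a^*})\le(1+C\delta)^2$.

Put $P=f_{\hat a}-f_{a^*}$, and let $A$ be a box of the mesh. By \eqref{eq:poly}, it contains a cube of side $\gamma_0\ell$ on which $P$ does not change sign and $|P|\ge\frac12\sup_A|P|$. Choose an observation in this cube whose noise is nearly extreme and has the opposite sign. At its design point,
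\[
|\hat Y-f_{\hat a}|\ge1-C\delta+\tfrac12\sup_A|P|.
\]
For large $n$, every window contains a whole box. So every term of $R_n(f_{\hat a})$ is at least $(1-C\delta)^2$. The design point chosen in a box with $\sup_A|P|=\|P\|_\infty$ belongs to at least $cnh^d$ of the windows. Therefore
\[
R_n(f_{\hat a})\ge(1-C\delta)^2+ch^d\|P\|_\infty .
\]
By \eqref{eq:nearmin}, $\|P\|_\infty\le Ch^{-d}\delta$, which proves the proposition.
\end{proof}

\end{document}
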